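# Sharp Limits of Ergodicity in Gossip Models of Multidimensional Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multidimensional Friedkin–Johnsen model of Parsegov, Proskurnikov, Tempo and Friedkin, agents with influence matrix $W$ and susceptibilities $\Lambda$ discuss issues coupled by a matrix $C$. The model is stable exactly when $\sigma=\rho(\Lambda W)\rho(C)<1$. For stochastic $C$, its final opinions are also recovered, in every $L^p$, by time averaging a class of gossip protocols. We study how far this ergodic theorem extends, for the same protocols, into the rest of the stability domain.

For $p>1$, the condition $\sigma<2^{1/p}-1$ guarantees $L^p$-ergodicity, and the constant cannot be increased. For $\sqrt2-1\le\sigma<1$, the worst-case decay exponent of the mean error is $1-\log_2(1+\sigma)$. For non-negative $C$, we characterize the networks that are ergodic in all $L^p$. For such $C$ we also find the critical value of $\rho(\Lambda W)$ below which all networks are mean-square ergodic, exactly when $\rho(C)\ge2$ and to first order as $\rho(C)\downarrow1$. The extremal networks are dyads in the first regime and long directed rings in the second.

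## I. Introduction

People hold opinions on related topics, and they revise them in conversations that take place one at a time. The Friedkin–Johnsen (FJ) model [1] deals with one topic and synchronous communication. Parsegov, Proskurnikov, Tempo and Friedkin [2] removed both restrictions. They coupled the topics by a matrix $C$ of *multi-issues dependence structure* (MiDS), and they introduced gossip protocols whose time averages converge to the synchronous outcome.

These two parts of their theory have different scopes. The synchronous model is stable whenever $\rho(\Lambda W)\rho(C)<1$ [2, Theorem 2]. The agents' logic may thus amplify opinions, provided that stubbornness compensates for it. Convergence of the gossip averages in $L^p$ is proved only for stochastic and substochastic $C$ [2, Theorem 4 and Remark 8], and the mean-square error bound $O(1/k)$ is stated in the stochastic setting [2, Remark 7]. Remark 8 of [2] observes that almost sure ergodicity holds for all stable models with non-negative $C$, and anticipates the signed case. It gives no moment bounds or rates for these models.

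Later work on this model [3]–[5] treats heterogeneous logic and convergence times under synchronous communication. The moment and concentration results for gossip with stubborn agents that we know of [6]–[10] concern bounded opinions. Boundedness can be lost when $\rho(C)>1$, which is the case examined here.

Since Kesten [11] it has been known that a random affine recursion can have a stable mean and divergent higher moments. Distinct conditions for convergence in expectation and in mean square also arise in signed gossip [12]. For one given network, second moments can be tested by a standard Kronecker-square computation [13]. These results do not say which pairs $(\rho(\Lambda W),\rho(C))$ are safe, because that requires optimizing over networks of arbitrary size.

The contribution of this paper is a set of sharp answers to this question. We find the best bound on $\rho(\Lambda W)\rho(C)$ for each moment, and the worst-case rate of averaging beyond the mean-square bound. We then fix a non-negative $C$ and identify the worst networks for mean-square ergodicity when $\rho(C)\ge2$ and when $\rho(C)\downarrow1$. The main tool is a non-smooth Lyapunov certificate for the second moments, which reduces all networks to an inequality in one variable. We also use several established ideas: weighted maximum norms [14], the martingale representation of averaged iterates [15], and the description of second moments by two random walks [6].

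Sections II and III fix the notation and the models. Section IV deals with general moments and rates, and Section V with the mean-square boundary. The theorems are proved in Section VI, and Section VII lists what remains open.

## II. Preliminaries and Notation

We write $\rho(\cdot)$ for the spectral radius, $\otimes$ for the Kronecker product, $\mathbf 1$ for the vector of ones and $\|\cdot\|$ for the maximum norm. Inequalities between vectors or matrices are entrywise. The graph of a non-negative matrix has an arc $(i,j)$ for each positive entry. Cycles are directed and simple, and loops count as cycles. Constants in $O(\cdot)$ may depend on the model and the prejudices, but not on time.

For a real martingale $S_k=\xi_0+\dots+\xi_k$, we use the inequalities of Burkholder and Doob [16, Ch. 2]. For $p>1$ and $b>0$,
$$
\mathbb E|S_k|^p\le K_p\,\mathbb E\Big(\sum_{l\le k}\xi_l^2\Big)^{p/2},\qquad
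b\,\mathbb P\Big(\max_{l\le k}|S_l|\ge b\Big)\le\mathbb E|S_k|,
$$
where $K_p$ depends only on $p$.

## III. The Synchronous and Gossip-Based Models

Let $W\in\mathbb R^{n\times n}$ be row-stochastic, let $0\le\Lambda\le I$ be diagonal, and put $A=(a_{ij})=\Lambda W$. Agent $i$ has a prejudice $u_i\in\mathbb R^m$. With a MiDS matrix $C\in\mathbb R^{m\times m}$, the synchronous model of [2] is
$$
x(k+1)=(A\otimes C)x(k)+((I-\Lambda)\otimes I_m)u,\qquad x(0)=u .
$$
Throughout the paper,
$$
c=\rho(C),\qquad \sigma=\rho(A)\rho(C).
$$
The model is *stable* if $\sigma<1$. The opinions then converge to
$$
x'=(I-A\otimes C)^{-1}((I-\Lambda)\otimes I_m)u .
$$

Let $\mathcal E$ be the set of arcs of the graph of $W$, and put $\alpha=1/|\mathcal E|$. Choose a non-negative matrix $\Gamma=(\gamma_{ij})$ that vanishes outside $\mathcal E$ and has row sums $1-\lambda_{ii}$. The numbers $g_{ij}=a_{ij}+\gamma_{ij}$ then form a row-stochastic matrix.

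The gossip process starts at $x(0)=u$. At each step an arc $(i,j)\in\mathcal E$ is drawn uniformly and independently of the past, and only agent $i$ updates:
$$
x_i(k+1)=(1-g_{ij})x_i(k)+a_{ij}Cx_j(k)+\gamma_{ij}u_i. \tag{1}
$$
This is the class of protocols in [2, Theorem 4]. We call $(\Lambda,W,\Gamma)$ a *network*, and $\Gamma=(I-\Lambda)W$ the *standard* choice. From now on $x(k)$ denotes the process (1), and $\bar x(k)=\frac1{k+1}\sum_{l=0}^kx(l)$.

**Definition 1 (Ergodicity).** The model is *$L^p$-ergodic* if it is stable and $\mathbb E\|\bar x(k)-x'\|^p\to0$ for every $u$. For $p=2$ we say *mean-square ergodic*.

Two families of networks provide the extremal examples. In both, $\Gamma$ is uniquely determined by $\Lambda$ and $W$.

**Example 1 (Dyad).** For $0<r<1$, let
$$
W=\begin{bmatrix}r&1-r\\0&1\end{bmatrix},\qquad\Lambda=\operatorname{diag}(1,0).
$$
Here $\rho(A)=r$.

**Example 2 (Ring).** Let $L\ge2$ and $0<z<1$. Agents $1,\dots,L$ have susceptibility $1$. Agent $L+1$ has susceptibility $0$ and self-weight $1$. The remaining positive weights are
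$$
w_{i,i-1}=1\quad(2\le i\le L),\qquad w_{1L}=z,\qquad w_{1,L+1}=1-z .
$$
Here $\rho(A)=z^{1/L}$, and the coupling condition $\Lambda=I-\operatorname{diag}W$ of [1] holds.

## IV. Ergodicity and the Rate of Averaging

We first ask when ergodicity in *all* $L^p$ survives. Let $\mu$ be the largest geometric mean of the ratios $a_{ij}/g_{ij}$ along a cycle of the graph of $A$. If there are no cycles, put $\mu=0$.

**Theorem 1 (All moments).** *Let $\sigma<1$. If $\mu\rho(C)\le1$, the model is $L^p$-ergodic for every $p\ge1$. For non-negative $C$, this condition is also necessary.*

Since $\mu\le1$, the theorem covers every stable model with $\rho(C)\le1$. For the standard protocol with positive self-weights, $\mu=\max_i\lambda_{ii}$. In that case a single fully susceptible agent rules out every non-negative $C$ with $\rho(C)>1$.

**Example 3.** The four-person network of [2, Examples 1 and 2] has $\rho(A)\approx0.45$, so it is stable up to $\rho(C)\approx2.2$. Under the standard protocol $\mu=0.785$. For non-negative $C$, ergodicity in all $L^p$ therefore ends at $\rho(C)=1/0.785\approx1.27$.

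Next we fix $p$ and look for the best criterion in terms of $\sigma$.

**Theorem 2 (Sharp constants).** *Let $p>1$ and*
$$
\sigma<2^{1/p}-1. \tag{2}
$$
*Then, for any network, any real $C$ and any $u$, we have $\bar x(k)\to x'$ almost surely and*
$$
\big(\mathbb E\|\bar x(k)-x'\|^p\big)^{1/p}=O\big(k^{-\min\{1/2,\;1-1/p\}}\big). \tag{3}
$$
*Conversely, every value $\sigma\in(2^{1/p}-1,1)$ is attained by a dyad with $m=1$ in which $\mathbb E\|\bar x(k)-x'\|^p$ grows exponentially for $u=\mathbf 1$.*

Taking $p$ close to $1$ shows that every stable model is $L^1$-ergodic, with almost sure convergence. The mean-square guarantee ends at $\sigma=\sqrt2-1$. Beyond this value, even the mean absolute error may lose the usual rate $k^{-1/2}$.

**Theorem 3 (Worst-case rate).** *Let $\sqrt2-1\le\sigma<1$ and $\varepsilon>0$, and put*
$$
\nu=1-\log_2(1+\sigma).
$$
*Every model with this value of $\sigma$ satisfies $\mathbb E\|\bar x(k)-x'\|=O(k^{-\nu+\varepsilon})$. Some dyad with this value of $\sigma$, with $m=1$ and $u=\mathbf 1$, satisfies $\mathbb E\|\bar x(k)-x'\|\ge k^{-\nu-\varepsilon}$ for all large $k$.*

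For instance, $\sigma=0.9$ gives $\nu\approx0.074$. Since $\nu\to0$ as $\sigma\to1$, no polynomial rate holds throughout the stability domain.

## V. The Boundary of Mean-Square Ergodicity

The dyads that approach the constant in (2) have large $\rho(C)$. We now fix the MiDS matrix and look for its worst network.

**Definition 2 (Critical radius).** For $c=\rho(C)>1$, let $r_*(C)$ be the supremum of those $r$ for which every network with $\rho(\Lambda W)<r$ is mean-square ergodic.

The corresponding radius for synchronous stability is $1/c$. Define
$$
R(c)=\frac1{c-1+\sqrt{2(c-1)^2+1}}<\frac1c .
$$
This is the positive root $r$ of
$$
(1-r+cr)^2+r^2=2. \tag{4}
$$
Define also
$$
\omega(z)=\frac{z^2(3-2z)}{1+2z-2z^2},\qquad
\theta_0=\sup_{0<z<1}\frac{2\ln z}{\ln\omega(z)}\approx1.279 .
$$
Decimal values of suprema are given for orientation and are not used in the proofs.

**Theorem 4 (Critical radius).** *Let $C$ be non-negative, with $c=\rho(C)>1$.*

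*(a) If $c\ge2$, then $r_*(C)=R(c)$.*

*(b) If $1<c<2$, then $c^{-\log_2(1+\sqrt3)}\le r_*(C)\le R(c)$.*

*(c) As $c\downarrow1$, we have $r_*(C)=c^{-\theta_0+o(1)}$, uniformly in $C$ and its dimension.*

*The lower bounds on $r_*(C)$ hold for every real $C$, and below them $\mathbb E\|\bar x(k)-x'\|^2=O(1/k)$.*

For $c\ge2$, no network of any size is worse than the dyad. This changes near $c=1$, where $R(c)=c^{-1+o(1)}$ and the rings of Example 2 become asymptotically extremal. If $\rho(C)=1+\varepsilon$, stability requires $1-\rho(\Lambda W)$ to exceed about $\varepsilon$. A guarantee of mean-square ergodicity requires it to exceed about $1.279\,\varepsilon$. The relative gap thus persists for matrices arbitrarily close to stochastic ones.

**Corollary 1 (Best power criterion).** *Let*
$$
\theta_1=\sup_{c\ge2}\frac{\ln(1/R(c))}{\ln c}\approx1.470 .
$$
*If $\rho(C)>1$ and $\rho(C)^{\theta_1}\rho(\Lambda W)<1$, the model is mean-square ergodic. This statement fails for every smaller exponent.*

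*Proof.* Taking $c=2$ gives $\theta_1\ge\log_2(1+\sqrt3)$. The lower bounds in (a) and (b) therefore give $r_*(C)\ge c^{-\theta_1}$. If $\theta<\theta_1$, then $R(c)<c^{-\theta}$ for some $c\ge2$, and (a) provides a counterexample. ∎

## VI. Proofs

We compare (1) with a scalar system driven by the same arcs. When $(i,j)$ is drawn, only coordinate $i$ changes:
$$
y_i(k+1)=(1-g_{ij})y_i(k)+c\,a_{ij}y_j(k),\qquad y(0)=\mathbf 1. \tag{5}
$$
We shall use repeatedly that, for $r>\rho(A)$, the vector $h=(rI-A)^{-1}\mathbf 1$ satisfies
$$
h>0,\qquad Ah<rh. \tag{6}
$$

**Lemma 1.** *Let $\sigma<1$ and $p>1$.*

*(i) If $\mathbb E\|y(k)\|^p\to0$, then (3) holds and $\bar x(k)\to x'$ almost surely, for every $u$.*

*(ii) If $C\ge0$, there is $u$ such that $(k+1)\|\bar x(k)\|\ge\|y(k)\|$ for all $k$. For $m=1$ one may take $u=\mathbf 1$.*

*Proof.* (i) Choose $N$ with $\mathbb E\|y(N)\|^p<1$. By continuity, this remains true when $c$ in (5) is replaced by some $c'>c$. Denote the resulting process by $\tilde y$.

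The number $\|\tilde y(k)\|$ is the operator norm of the non-negative transition matrix over $k$ steps. Submultiplicativity and independence show that $\mathbb E\|\tilde y(k)\|^p$ decays exponentially.

Take a norm $|\cdot|$ on $\mathbb R^m$ with $|Cv|\le c'|v|$, and write (1) as $x(k+1)=P(k)x(k)+B(k)u$. If all blocks of a vector $e$ have norm at most $1$, induction shows that the $i$th block of $P(k-1)\cdots P(0)e$ has norm at most $\tilde y_i(k)$. Products of consecutive matrices $P(l)$ thus decay exponentially in $L^p$. Variation of constants and Minkowski's inequality give $\sup_k\mathbb E\|x(k)\|^p<\infty$.

Averaging over the arcs gives
$$
\mathbb EP(k)=I-\alpha(I-A\otimes C),\qquad \mathbb EB(k)=\alpha(I-\Lambda)\otimes I_m .
$$
Hence
$$
x(k+1)-x(k)=-\alpha(I-A\otimes C)(x(k)-x')+\xi_k, \tag{7}
$$
where the $\xi_k$ are martingale differences, bounded in $L^p$. With $S_k=\xi_0+\dots+\xi_k$, summation yields
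$$
\alpha(k+1)(I-A\otimes C)(\bar x(k)-x')=S_k+x(0)-x(k+1). \tag{8}
$$
Apply Burkholder's inequality to each coordinate. For $p\le2$, subadditivity of $t^{p/2}$ gives $\mathbb E\|S_k\|^p=O(k)$. For $p\ge2$, Minkowski's inequality gives $\mathbb E\|S_k\|^p=O(k^{p/2})$. This proves (3).

By the same estimate, the martingale $\sum_{l\le k}\xi_l/(l+1)$ is bounded in $L^{\min(p,2)}$, so it converges almost surely. Kronecker's lemma gives $S_k/k\to0$. Also $x(k)/k\to0$ almost surely, because $\sum_k\mathbb E\|x(k)/k\|^p<\infty$. Now use (8).

(ii) Take $v\ge0$ with $Cv=cv$ and $\|v\|=1$, and put $u_i=v$ for all $i$. Then $x_i(k)=\zeta_i(k)v$, where $\zeta$ obeys (5) with an additional non-negative input. Thus $\zeta(k)\ge y(k)\ge0$, and the claim follows. ∎

**Proof of Theorem 1.** It suffices to consider $p>1$. Put $\ell_{ij}=a_{ij}/g_{ij}$ if $a_{ij}>0$, and $\ell_{ij}=0$ otherwise. Jensen's inequality gives
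$$
\big((1-g_{ij})y_i+ca_{ij}y_j\big)^p\le(1-g_{ij})y_i^p+c^pa_{ij}\ell_{ij}^{p-1}y_j^p .
$$
The vector $v(k)=(\mathbb Ey_i(k)^p)_i$ therefore satisfies
$$
v(k+1)\le\big((1-\alpha)I+\alpha c^pA_p\big)v(k),\qquad A_p=(a_{ij}\ell_{ij}^{p-1}).
$$
Closed walks decompose into cycles, so $\operatorname{tr}A_p^k\le\mu^{k(p-1)}\operatorname{tr}A^k$. Every square matrix $M$ has $\rho(M)=\limsup_k|\operatorname{tr}M^k|^{1/k}$. If $c\mu\le1$, it follows that
$$
c^p\rho(A_p)\le(c\mu)^{p-1}\sigma<1 .
$$
Lemma 1(i) proves sufficiency.

Now let $C\ge0$ and $c\mu>1$. Take a cycle $i_1\to\dots\to i_q\to i_1$ along which the product of the numbers $c\ell_{ij}$ exceeds $1$.

If the cycle is a loop at $i$, drawing it multiplies $y_i$ by $1+g_{ii}(c\ell_{ii}-1)>1$. Otherwise, note that drawing an arc $(i,j)$ of the cycle $N$ times in succession results in
$$
y_i\ge\big(1-(1-g_{ij})^N\big)c\ell_{ij}y_j .
$$
Do this for $(i_q,i_1),(i_{q-1},i_q),\dots,(i_1,i_2)$ in turn, with $N$ large.

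In both cases, some sequence of $T$ arcs multiplies $y_{i_1}$ by at least $\tau>1$, from any non-negative state. Hence $\mathbb E\|y(kT)\|^p\ge(\alpha^T\tau^p)^k$. For large $p$ this grows exponentially, and Lemma 1(ii) excludes $L^p$-ergodicity. ∎

**Proof of Theorem 2.** Choose $r>\rho(A)$ with $cr<2^{1/p}-1$, and take $h$ from (6). Put $b_{ij}=a_{ij}h_j/h_i$, so that $\sum_jb_{ij}<r$. Let
$$
N_k=\max_i\mathbb E(y_i(k)/h_i)^p,\qquad\psi(t)=(1+t)^p-1\quad(t\ge-1).
$$
Conditioning on the arc and applying Minkowski's inequality gives
$$
\mathbb E(y_i(k+1)/h_i)^p\le N_k\Big(1+\alpha\sum_j\psi(cb_{ij}-g_{ij})\Big).
$$
The function $\psi$ is increasing and convex, and $\psi(0)=0$. Hence $\psi(b-g)\le\psi(b)+\psi(-g)$ for $b\ge0$ and $0\le g\le1$. Moreover, $\psi$ is superadditive on arguments of the same sign. Consequently,
$$
\sum_j\psi(cb_{ij}-g_{ij})\le\psi(cr)+\psi(-1)=(1+cr)^p-2<0 .
$$
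Thus $N_k\to0$, and Lemma 1(i) applies.

For the converse, consider the dyad. It satisfies $y_1(k+1)\ge Q_ky_1(k)$, where $Q_k$ equals $1-r+cr$, $r$ or $1$ when the arc is $(1,1)$, $(1,2)$ or $(2,2)$, respectively. Therefore
$$
\mathbb Ey_1(k)^p\ge(\mathbb EQ_0^p)^k=\Big(\frac{(1-r+cr)^p+r^p+1}{3}\Big)^k. \tag{9}
$$
Take $m=1$ and $C=c=\sigma/r$. If $(1+\sigma)^p>2$, then $\mathbb EQ_0^p>1$ for small $r$. Lemma 1(ii) completes the proof. ∎

**Proof of Theorem 3.** The upper bound is (3), with $p$ slightly below $1/\log_2(1+\sigma)\le2$.

For the lower bound, choose $p$ with
$$
\log_2(1+\sigma)-\varepsilon<1/p<\log_2(1+\sigma).
$$
As above, choose a dyad with $C=c=\sigma/r$ and $\mathbb EQ_0^p>1$. For $u=\mathbf 1$ we have $x_2(k)\equiv1$. The sequence $X_k=x_1(k)$ is positive and satisfies $X_{k+1}\ge Q_kX_k$. Immediately after the arc $(1,2)$ is drawn, it is at least $(1-r)c$.

Choose $N$ with $(\mathbb EQ_0^p)^N>(N+1)^2$. The product $Q_1\cdots Q_N$ takes at most $(N+1)^2$ values. One of them, $\tau$, therefore has a probability $q$ with $q\tau^p>1$. In particular, $\tau>1$ and $q=\tau^{-p(1-\delta)}$ for some $\delta\in(0,1]$.

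Put $J=\lceil\ln k/(p\ln\tau)\rceil$, and split the first $k$ steps into blocks of length $1+NJ$, discarding the remainder. Call a block *good* if its first arc is $(1,2)$ and each of the following $J$ groups of $N$ multipliers has product $\tau$.

The blocks are independent, their number is of order $k/\ln k$, and each is good with probability $q^J/3\ge qk^{\delta-1}/3$. A good block therefore exists with probability tending to $1$. At its end, $X_l\ge(1-r)c\,k^{1/p}$.

The first coordinate of (7) reads
$$
X_{l+1}-x_1'=\tfrac{2+\sigma}{3}(X_l-x_1')+\xi_l ,
$$
where $\xi_l$ and $S_l$ now denote first coordinates. It implies
$$
\max_{l\le k}|X_l-x_1'|\le|X_0-x_1'|+\frac{6}{1-\sigma}\max_{l\le k}|S_l| .
$$
Hence there is $b>0$ with $\mathbb P(\max_{l\le k}|S_l|\ge bk^{1/p})\to1$. Doob's inequality gives $\mathbb E|S_k|\ge bk^{1/p}/2$ for large $k$.

Finally, $\mathbb E|X_k|=\mathbb EX_k$ is bounded. By (8), the mean error is eventually at least a positive multiple of $k^{1/p-1}$. Since $1/p-1>-\nu-\varepsilon$, the theorem follows. ∎

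To prove Theorem 4, we have to retain the correlations between agents. The matrix $M(k)=\mathbb E\,y(k)y(k)^\top$ satisfies $M(k+1)=\mathcal TM(k)$. Here $\mathcal TM=\mathbb E[YMY^\top]$, and $Y\ge0$ is the random transition matrix of (5). Thus $\mathcal T$ preserves entrywise inequalities. On symmetric matrices $\mathcal T=I+\alpha\mathcal L$, where
$$
\begin{aligned}
(\mathcal LM)_{ij}&=c\sum_l(a_{il}M_{lj}+a_{jl}M_{il})-2M_{ij}\qquad(i\ne j),\\
(\mathcal LM)_{ii}&=\sum_j\big[g_{ij}^2M_{ii}+2c(1-g_{ij})a_{ij}M_{ij}+c^2a_{ij}^2M_{jj}\big]-2M_{ii}.
\end{aligned}\tag{10}
$$

For $c\ge1$ and $r,\beta\in(0,1)$, put $s=cr$ and consider the conditions
$$
s(1+r^{-\beta})\le2, \tag{11}
$$
$$
cs\big((1-\beta)r+\beta\big)\le1, \tag{12}
$$
$$
F(z):=z^2+(1-z)^2+s(2-2z+s)(z/r)^\beta\le2\qquad(0\le z\le r). \tag{13}
$$
We shall show that they imply $r_*(C)\ge r$. Define
$$
\phi(t)=\min(t,t^{1-\beta}),\qquad
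\chi(t)=\begin{cases}t((1-\beta)t+\beta),&0\le t\le1,\\ t^{2-\beta},&t\ge1,\end{cases}
$$
$$
f(g,t)=g^2+2cg(1-g)\phi(t)+c^2g^2\chi(t).
$$
Note that $\chi(t)\ge t^{2-\beta}\ge\phi(t)^2$ for all $t\ge0$.

**Lemma 2.** *Assume (12) and (13). If finitely many numbers $g_j,t_j\ge0$ satisfy $\sum_jg_j=1$ and $\sum_jg_jt_j=r$, then $\sum_jf(g_j,t_j)\le2$.*

*Proof.* The function $f(\cdot,t)$ is quadratic, vanishes at $0$, and has leading coefficient
$$
q_1(t)=1-2c\phi(t)+c^2\chi(t)\ge(1-c\phi(t))^2\ge0 .
$$
For fixed $t_j$, the sum is therefore convex on the polytope of admissible vectors $(g_j)$. It suffices to consider a vertex, where at most two $g_j$ are non-zero. If only one is non-zero, the sum is $f(1,r)=1+c^2\chi(r)$, which is at most $2$ by (12).

Otherwise the two pairs are $(z,t)$ and $(1-z,t')$, with $t>r>t'$. Keep $t$ fixed and let $z$ vary over $[0,r/t]$, defining $t'$ by
$$
b:=(1-z)t'=r-zt .
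$$
Throughout this interval $0\le t'\le r<1$, so
$$
f(1-z,t')=(1-z)^2+2czb+c^2b\big((1-\beta)b+\beta(1-z)\big).
$$
This is a quadratic in $z$ with leading coefficient
$$
q_2(t)=1-2ct+c^2t\big((1-\beta)t+\beta\big).
$$

We claim that $q_1(t)+q_2(t)\ge0$. For $t\le1$ the two coefficients coincide. For $t\ge1$ both are non-decreasing in $c\ge1$, so it suffices to take $c=1$. In that case
$$
q_1(t)=1-2t^{1-\beta}+t^{2-\beta}\ge\beta(t-1),\qquad q_2(t)=(1-\beta)(t-1)^2-\beta(t-1).
$$
The inequality is the tangent bound at $t=1$ for a convex function. This proves the claim.

The sum $f(z,t)+f(1-z,t')$ is thus convex in $z$ and is largest at an endpoint. At $z=0$ it equals $f(1,r)\le2$. At $z=r/t$ it equals $f(z,r/z)+(1-z)^2$.

If $z\le r$, the last expression is $F(z)\le2$. If $r\le z\le1$, it is
$$
z^2+(1-z)^2+2s(1-z)+cs\big((1-\beta)r+\beta z\big).
$$
This function is convex on $[r,1]$, with end values $F(r)\le2$ and $f(1,r)\le2$. ∎

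**Lemma 3.** *Assume (11)–(13). Then every network with $\rho(A)<r$ has $\sigma<1$ and $\mathbb E\|y(k)\|^2\to0$.*

*Proof.* Condition (11) implies $s<1$, so $\sigma<1$. Take $h$ from (6) and define
$$
H_{ij}=\Phi(h_i,h_j),\qquad\Phi(v,w)=\min(v^{1-\beta}w,\;vw^{1-\beta}).
$$
We show that all entries of $\mathcal LH$ are negative. When one argument is fixed and positive, $\Phi$ is concave and strictly increasing in the other, and vanishes at $0$.

Let $i\ne j$, with $h_i\ge h_j$. Then $H_{ij}=h_i^{1-\beta}h_j$. The row sums of $A$ are at most $1$, so Jensen's inequality and (6) give
$$
\sum_la_{il}H_{lj}<\Phi(rh_i,h_j)\le r^{1-\beta}H_{ij},\qquad
\sum_la_{jl}H_{il}<\Phi(h_i,rh_j)=rH_{ij}.
$$
By (10) and (11), $(\mathcal LH)_{ij}<0$.

For a diagonal entry, fix $i$. Indices with $g_{ij}=0$ contribute nothing to the sum in (10). For the others, put $t_j=a_{ij}h_j/(g_{ij}h_i)$. Since $a_{ij}\le g_{ij}$,
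$$
a_{ij}\frac{H_{ij}}{H_{ii}}=a_{ij}\phi(h_j/h_i)\le g_{ij}\phi(t_j),\qquad
a_{ij}^2\frac{H_{jj}}{H_{ii}}\le g_{ij}^2t_j^{2-\beta}\le g_{ij}^2\chi(t_j).
$$
Therefore
$$
(\mathcal LH)_{ii}\le H_{ii}\Big(\sum_jf(g_{ij},t_j)-2\Big).
$$
By (6), $\sum_jg_{ij}t_j<r$. Raising one $t_j$ until equality holds strictly increases the sum of the $f(g_{ij},t_j)$. Lemma 2 thus gives $(\mathcal LH)_{ii}<0$.

Hence $\mathcal TH\le\kappa H$ for some $\kappa\in(0,1)$. Since $M(0)$ is bounded by a multiple of $H$, we obtain $M(k)\to0$. ∎

The next lemma supplies the matching obstruction near $c=1$. Let $\pi_L$ be the probability that a simple symmetric random walk started at $1$ reaches $0$ within $L-1$ steps. By recurrence, $\pi_L\to1$.

**Lemma 4.** *Let $C\ge0$ and $c>1$. If the ring of Example 2 is mean-square ergodic, then*
$$
c^{2L}z^2\big(1+2(1-z)\pi_L\big)\le1+2z-2z^2. \tag{14}
$$

*Proof.* Lemma 1(ii) gives $M(k)=O(k^2)$. For $\delta>0$, the matrix $M=\sum_{k\ge0}(1+\alpha\delta)^{-k}M(k)$ is therefore finite and positive, and it satisfies $\mathcal LM\le\delta M$.

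Put $K=c^L$ and $V_{ij}=c^{-i-j}M_{ij}$ for $1\le i,j\le L$. Set $V_{0j}=zKV_{Lj}$. Discarding the non-negative terms of (10) that contain $y_{L+1}$, we obtain
$$
(1+\delta)V_{ii}\ge V_{i-1,i-1}\qquad(2\le i\le L), \tag{15}
$$
$$
(2+\delta)V_{ij}\ge V_{i-1,j}+V_{i,j-1}\qquad(1\le i<j\le L), \tag{16}
$$
$$
(1+2z-2z^2+\delta)V_{11}\ge2z(1-z)KV_{1L}+z^2K^2V_{LL}. \tag{17}
$$
By (15), $V_{ii}\ge(1+\delta)^{-L}V_{11}$ for all $i$.

Place two tokens at nodes $1$ and $L$. At each step, choose one by a fair coin and move it from $i$ to $i-1$, or from $1$ to $L$. While the tokens are apart, (16) bounds the value of $V$ at their positions from below by $(1+\delta)^{-1}$ times its expected value after one step. In this expectation, a move from $1$ to $L$ carries the extra factor $zK$.

The token at $1$ starts one step behind the other, and this lag is a simple symmetric random walk. With probability $\pi_L$, the lag reaches $0$ within $L-1$ steps. On this event the tokens are apart until that moment, and exactly one move from $1$ to $L$ has occurred.

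Iterate (16) until the tokens meet or $L-1$ steps have been made, and keep only this event. This gives
$$
V_{1L}\ge(1+\delta)^{-L}zK\pi_L\min_iV_{ii}\ge(1+\delta)^{-2L}zK\pi_LV_{11}.
$$
Substitute the bounds for $V_{1L}$ and $V_{LL}$ into (17), divide by $V_{11}$, and let $\delta\to0$. ∎

**Proof of Theorem 4.** Let $C\ge0$. By (4), (9) and Lemma 1(ii), a dyad with $R(c)<r<1/c$ is not mean-square ergodic. Thus $r_*(C)\le R(c)$.

For the lower bounds it suffices to verify (11)–(13). Lemmas 3 and 1(i) then give mean-square ergodicity with error $O(1/k)$, for every real $C$ and every network with $\rho(A)<r$.

*Part (a).* Let $c\ge2$, $r=R(c)$ and $\beta=2/(c+2)$. Then $r<1/2$ and $s\ge2r$. Equation (4) can be written in either of the forms
$$
s^2+2s-1=2r(1+s-r),\qquad 1-s(1+s-r)=(s-2r)(1-r).
$$
The second gives $1+s-r\le1/s$. The first then gives
$$
s^2+2s-1\le2/c. \tag{18}
$$
Since $(1-\beta)r+\beta=(s+2)/(c+2)$, this is condition (12). It also implies $s<3/4$.

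Because $2\beta\le1$, Bernoulli's inequality gives $r^{-\beta}\le1+2\beta(r^{-1/2}-1)$. Combining this with $2\sqrt r\le\frac12+2r$, we get
$$
s(1+r^{-\beta})\le\frac{2c}{c+2}\big(s+2\sqrt r\big)\le\frac{2c}{c+2}\Big(s+\frac12+\frac{2s}c\Big).
$$
Condition (11) thus follows from $s-\frac12\le\frac2c(1-s)$. This is clear for $s\le1/2$. For $1/2\le s\le3/4$ it follows from (18), because the function
$$
(s^2+2s-1)(1-s)-s+\tfrac12
$$
is concave on this interval and has end values $1/8$ and $1/64$.

Finally, insert $(z/r)^\beta\le1+\beta(z-r)/r$ into $F$ and expand around $z=r$ using (4). For all $z\in[0,1]$,
$$
F(z)\le z^2+(1-z)^2+(2-2z+s)\big(s+c\beta(z-r)\big)
=2-\frac{2(c-2)}{c+2}(r-z)(1-r-z). \tag{19}
$$
The right-hand side is at most $2$ when $z\le r<1/2$. This proves (13).

*Part (b).* Fix $\beta=1/2$ and $z\in[0,1]$. The left-hand sides of (11)–(13) are sums of monomials in $c$ and $r$ with non-negative coefficients. They are therefore convex in $(\ln c,\ln r)$.

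All three inequalities hold at $(c,r)=(2,1/(1+\sqrt3))$, by part (a). For $c=2$, formula (19) gives $F\le2$ on the whole of $[0,1]$.

They also hold at $(c,r)=(1,1)$. There (11) and (12) are equalities, and
$$
2-F(b^2)=(1-b)(1-2b+2b^3)\ge0\qquad(0\le b\le1), \tag{20}
$$
since $b-b^3<1/2$. By convexity, the inequalities hold for $r=c^{-\log_2(1+\sqrt3)}$ and $1<c<2$.

*Part (c), lower bound.* Direct comparison and (20) give $z^2<\omega(z)\le z^{3/2}$ on $(0,1)$. Hence $1<\theta_0\le4/3$. By the definition of $\theta_0$, we also have $\omega(z)\le z^{2/\theta_0}$.

Fix $\theta\in(\theta_0,2)$, choose $\beta$ with
$$
2/\theta<2-\beta<2/\theta_0,
$$
and put $r=c^{-\theta}$. At $c=1$, conditions (11) and (12) are equalities. Both left-hand sides have derivative $2-\theta(2-\beta)<0$ there, so both conditions hold for $c>1$ close to $1$.

For (13), put $\hat F(b,c)=F(rb)$ for $0\le b\le1$. We have $\hat F(0,1)=1$, and for $0<b<1$,
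$$
\hat F(b,1)-2=(1+2b-2b^2)\big(\omega(b)b^{\beta-2}-1\big)<0 .
$$
At the remaining endpoint,
$$
\hat F(1,1)=2,\qquad\partial_b\hat F(1,1)=\beta>0,\qquad\partial_c\hat F(1,1)=2(1-\theta)<0 .
$$
Thus there is $b_0<1$ such that $\hat F(b,c)\le\hat F(1,c)<2$ for $b\in[b_0,1]$ and $c>1$ close to $1$. On $[0,b_0]$, the strict inequality at $c=1$ persists for nearby $c$ by compactness. This proves (13), so $r_*(C)\ge c^{-\theta}$ for all $c$ sufficiently close to $1$.

*Part (c), upper bound.* Fix $z\in(0,1)$ and $K_0>\omega(z)^{-1/2}$, and put $L=\lceil\ln K_0/\ln c\rceil$. As $c\downarrow1$, we have $c^L\to K_0$ and $\pi_L\to1$, so (14) eventually fails. Lemma 4 then gives $r_*(C)\le z^{1/L}$. Consequently,
$$
\liminf_{c\downarrow1}\frac{\ln(1/r_*(C))}{\ln c}\ge\frac{\ln(1/z)}{\ln K_0}.
$$
Let $K_0\downarrow\omega(z)^{-1/2}$ and take the supremum over $z$. The right-hand side tends to $\theta_0$. Both estimates depend on $C$ only through $c$, which gives the uniformity. ∎

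**Remark 1 (Smaller steps).** Suppose that $a_{ij}$, $\gamma_{ij}$ and $g_{ij}$ in (1) are all multiplied by a fixed $\eta\in(0,1]$. The proof of Theorem 2 then yields the sufficient condition
$$
(1+\eta\sigma)^p+(1-\eta)^p<2,
$$
and a dyad fails whenever the reverse strict inequality holds. For $p>1$, the latter happens when $\sigma$ is close to $1$. No fixed step size therefore gives $L^p$-ergodicity on the whole stability domain.

**Remark 2 (Other protocols).** The obstructions rely on $g_{ij}=a_{ij}+\gamma_{ij}$, that is, on the coefficients in (1) summing to one. They disappear if this requirement is dropped and global information is used.

Indeed, take $r>\rho(A)$ with $cr<1$, and $h$ from (6). Choose a row-stochastic matrix $(g_{ij})$, supported on $\mathcal E$, with $g_{ij}\ge a_{ij}h_j/(rh_i)$. The mean dynamics is unchanged, and $\mu\le r$. The sufficiency proof of Theorem 1 then gives ergodicity in every $L^p$.

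## VII. Conclusion

Under the gossip protocols of [2], time averages converge to the synchronous outcome throughout the stability domain, but the moment bounds and rates known for stochastic MiDS matrices do not extend that far. The best bound on $\rho(\Lambda W)\rho(C)$ for $L^p$-ergodicity is $2^{1/p}-1$. Above $\sqrt2-1$, the worst-case exponent of the mean error is $1-\log_2(1+\rho(\Lambda W)\rho(C))$. For a fixed non-negative $C$, we determined the mean-square boundary exactly when $\rho(C)\ge2$ and to first order as $\rho(C)\downarrow1$.

For $1<\rho(C)<2$, Theorem 4 gives two-sided bounds only, and the point at which dyads cease to be extremal is unknown. It also remains open how much the boundary improves for reciprocal networks, or for a given signed matrix $C$.

## References

[1] N. E. Friedkin and E. C. Johnsen, "Social influence networks and opinion change," *Advances in Group Processes*, vol. 16, 1999.

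[2] S. E. Parsegov, A. V. Proskurnikov, R. Tempo and N. E. Friedkin, "Novel multidimensional models of opinion dynamics in social networks," *IEEE Trans. Autom. Control*, vol. 62, 2017; arXiv:1505.04920.

[3] N. E. Friedkin, A. V. Proskurnikov, R. Tempo and S. E. Parsegov, "Network science on belief system dynamics under logic constraints," *Science*, vol. 354, 2016.

[4] M. Ye, J. Liu, L. Wang, B. D. O. Anderson and M. Cao, "Consensus and disagreement of heterogeneous belief systems in influence networks," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[5] A. Nedić, A. Olshevsky and C. A. Uribe, "Graph-theoretic analysis of belief system dynamics under logic constraints," *Scientific Reports*, vol. 9, 2019.

[6] D. Acemoglu, G. Como, F. Fagnani and A. Ozdaglar, "Opinion fluctuations and disagreement in social networks," *Math. Oper. Res.*, vol. 38, 2013.

[7] P. Frasca, C. Ravazzi, R. Tempo and H. Ishii, "Gossips and prejudices: Ergodic randomized dynamics in social networks," arXiv:1304.2268, 2013.

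[8] C. Ravazzi, P. Frasca, R. Tempo and H. Ishii, "Ergodic randomized algorithms and dynamics over networks," *IEEE Trans. Control Netw. Syst.*, vol. 2, 2015.

[9] A. V. Proskurnikov and R. Tempo, "A tutorial on modeling and analysis of dynamic social networks. Part II," *Annual Reviews in Control*, vol. 45, 2018.

[10] Y. Xing and K. H. Johansson, "Concentration in gossip opinion dynamics over random graphs," arXiv:2301.05352, 2023.

[11] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, vol. 131, 1973.

[12] G. Shi, A. Proutiere, M. Johansson, J. S. Baras and K. H. Johansson, "The evolution of beliefs over signed social networks," *Operations Research*, vol. 64, 2016.

[13] F. Fagnani and S. Zampieri, "Randomized consensus algorithms over large scale networks," *IEEE J. Sel. Areas Commun.*, vol. 26, 2008.

[14] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, 1969.

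[15] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, vol. 30, 1992.

[16] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.
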